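# When does a trained network of max units run away? Static memories, learnt oscillators, and a set of frequencies of dimension 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a constant stimulus can drive a trained recurrent network of max units to infinity. For static memories learnt from zero initial weights it cannot: the network converges exponentially, whatever its size, the stimulus and the initial state. We then study two units that have learnt an undamped linear oscillator, with a positive stimulus applied to one of them. Here the answer depends on the arithmetic of the frequency, measured in units of $\pi$. Rational frequencies give bounded responses. If the two self-couplings are equal, every irrational frequency gives an unbounded response, which for almost every frequency grows as $t^{1/3+o(1)}$. If the self-couplings differ, with a fixed sign of the difference as in the standard discretized oscillator, the frequencies admitting an unbounded response form a dense set of Hausdorff dimension exactly $1/4$.

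**Keywords** Recurrent neural network · Max unit · Situation model · Unbounded orbit · Continued fraction

## 1 Introduction

A memory module placed in a larger network receives inputs for which it was not trained. Its activity should at least remain bounded under such inputs. This is a delicate requirement, because a module that sustains a pattern or an oscillation has eigenvalues on the unit circle, so that small disturbances can accumulate.

Networks of input compensation units were proposed as such modules by Kühn et al. (2007) and Kühn and Cruse (2007). Makarov et al. (2008) determined the coupling matrices that they learn and studied their response to a novel stimulus. With suppression units (*Su*) this response is linear and may diverge exponentially. With max units (*Mu*) it is discontinuous. Their Theorem 10 establishes relaxation of a *Mu* network for one stored vector of constant sign and a stimulus of the same sign, provided that exactly one unit initially follows the stimulus. They also train two-unit networks on the harmonic oscillator, but do not consider how a *Mu* network holding this memory responds to a stimulus. We know of no later treatment of this question.

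Here we ask when a trained *Mu* network can run away. For static memories learnt from zero weights we prove that it always relaxes (Theorem 1). The main results concern an undamped oscillator stored in two units, one of which is stimulated. With equal self-couplings the network runs away precisely at irrational frequencies (Theorem 2). With unequal self-couplings we obtain a necessary and a sufficient condition for the existence of an unbounded response (Theorems 3 and 4). These conditions are close enough to determine the dimension of the set of dangerous frequencies (Theorem 5).

Related questions are known for other discontinuous planar maps. Piecewise rotations of two half-planes attract or repel at infinity according to whether the images of the half-planes overlap or leave a gap (Boshernitzan and Goetz 2003; Bédaride et al. 2022). Outer billiards on kites have unbounded orbits exactly for irrational parameters (Schwartz 2009). Escaping orbits also occur in piecewise smooth Fermi–Ulam models (de Simoi and Dolgopyat 2012). These results do not cover the *Mu* network, which collapses a strip onto a line and gains or loses amplitude according to the parities of the rational approximations to its frequency.

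## 2 Max units, kicks, and learnt coupling matrices

Let $W$ be the coupling matrix, $e$ a constant stimulus, and $s(t)=Wx(t)$ the recurrent input. A *Mu* network evolves according to

$$x_i(t+1)=\begin{cases}\max(e_i,s_i(t)),& s_i(t)\ge0,\\ \min(e_i,s_i(t)),& s_i(t)<0.\end{cases}\tag{1}$$

Equivalently, $x(t+1)=s(t)+\varphi(t)$, where

$$\varphi_i=\begin{cases}e_i-s_i,& 0\le s_i<e_i\ \text{ or }\ e_i<s_i<0,\\ 0,&\text{otherwise}.\end{cases}\tag{2}$$

We say that unit $i$ is *kicked* when $\varphi_i\ne0$. Kicks are bounded, so every response is bounded if the spectral radius of $W$ is less than one. We consider two types of memory with spectral radius one.

In a *static* situation, convergent learning from zero weights yields the orthogonal projector onto the span $V$ of the training vectors (Makarov et al. 2008, Theorem 2).

In the *dynamic* situation considered here, $n=2$ and

$$\det W=1,\qquad \operatorname{tr}W=2\cos\pi\theta,\qquad 0<\theta<1 .\tag{3}$$

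We call $\theta$ the frequency. The oscillator of Makarov et al. (2008, Eq. 44), without damping, is

$$W_{\rm LO}=\begin{pmatrix}1&1\\-\omega^2&1-\omega^2\end{pmatrix},\qquad \omega=2\sin\frac{\pi\theta}{2}.\tag{4}$$

Any matrix (3) can be learnt by the teacher-forced delta rule from one nonzero trajectory $\xi(t)$. Indeed, each update multiplies the weight error by $I-\varepsilon\xi\xi^{\rm T}$. Consecutive vectors $\xi$ lie on an ellipse and are linearly independent, so for $0<\varepsilon<2/\sup\|\xi\|^2$ two consecutive factors contract uniformly.

## 3 Static situations: relaxation of *Mu* networks

**Theorem 1** *Assume that $W$ is the orthogonal projector onto a subspace $V\subset\mathbb R^n$. Then for every stimulus $e$ and every initial state, the solution of (1) converges exponentially to a limit $x_\infty$. This limit belongs to $V$ unless some unit with $e_i>0$ has $s_i(t)=0$ for all large $t$.*

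Appendix A contains the proof. It combines an energy function of the type used for threshold networks (Goles-Chacc et al. 1985) with an error-bound argument in the manner of Luo and Tseng (1992).

The exception in the last sentence does occur. For $V$ spanned by $(1,-1)^{\rm T}$, $e=(1,1)^{\rm T}$ and $x(0)=0$, we have $x(t)=e$ for all $t\ge1$.

## 4 Dynamic situations: response of a learnt oscillator ($n=2$)

Throughout this section $W$ satisfies (3) and $e=(e_1,0)^{\rm T}$ with $e_1>0$. Rescaling $x$, we set $e_1=1$.

### 4.1 Reduction to a kicked rotation

The eigenvalues of $W$ are not real, so $w_{12}\neq0$. We introduce

$$\kappa=\frac{w_{11}-w_{22}}{2\sin\pi\theta},\qquad \zeta=\kappa x_1+\frac{w_{12}}{\sin\pi\theta}\,x_2+{\rm i}x_1 .$$

Direct substitution shows that $W$ acts on $\zeta$ as multiplication by ${\rm e}^{{\rm i}\pi\theta}$. A kick changes $x_1$ and leaves $x_2$ fixed. Hence

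$$\zeta(t+1)=K\big({\rm e}^{{\rm i}\pi\theta}\zeta(t)\big),\qquad K(\zeta)=\begin{cases}\zeta+(1-\operatorname{Im}\zeta)(\kappa+{\rm i}),&0\le\operatorname{Im}\zeta<1,\\ \zeta,&\text{otherwise.}\end{cases}\tag{5}$$

Just after a kick we have $\zeta=\sigma Y+{\rm i}$, with a *side* $\sigma=\pm1$ and $Y\ge0$. Put $\eta=\operatorname{arccot}Y$. Since $|\zeta|$ is constant between kicks, a trajectory is bounded if and only if its values of $Y$ are bounded.

For $z=(q,p)\in\mathbb Z^2$ let $u(z)=\pi(p-q\theta)$. We call $q=q(z)$ the *time* of $z$, and call $z$ even or odd according to the parity of $p$. Given $(\sigma,Y)$, put $\delta=\sigma u(z)$. A vector with positive time is *admissible* if

$$z\text{ is even and }0<\delta\le\eta,\qquad\text{or}\qquad z\text{ is odd and }\eta\le\delta<2\eta .\tag{6}$$

**Lemma 1** *Assume that $Y>|\kappa|$. The next kick occurs at the least time of an admissible vector, and never occurs if there is none. If $z$ is this first admissible vector, the kick has size $\varphi\in(0,1]$ and leads to $(\sigma',Y')$, where*

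$$\sigma'=(-1)^p\sigma,\qquad \varphi=1-(-1)^p(\cos\delta-Y\sin\delta),\qquad Y'=Y\cos\delta+\sin\delta+\sigma'\kappa\varphi .\tag{7}$$

The lemma is proved in Appendix B. Thus even vectors keep the side and odd vectors change it. For $\kappa>0$ and large $Y$, a kick landing on side $+$ raises the amplitude and a kick landing on side $-$ lowers it.

*Remark 1* For rational $\theta$ every trajectory is bounded, whatever $\kappa$. The nonzero values of $|u|$ are bounded below, so no vector is admissible once $Y$ is large. Moreover, a single kick changes $Y$ by at most $|\kappa|+1$.

### 4.2 Equal self-couplings

If $w_{11}=w_{22}$, as for a rotation matrix, then $\kappa=0$ and every kick raises the amplitude.

**Theorem 2** *Assume that $w_{11}=w_{22}$ and that $\theta$ is irrational. Then $\|x(t)\|\to\infty$ for every initial state. If in addition $|q\theta-p|\ge cq^{-\nu}$ for some $c>0$, $\nu\ge1$ and all integers $p$ and $q\ge1$, then each trajectory satisfies, for large $t$,*

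$$C^{-1}t^{1/(1+\nu+\nu^2)}\le\|x(t)\|\le C\,t^{\nu/(2\nu+1)} .$$

Appendix C contains the proof. For badly approximable $\theta$ we may take $\nu=1$, and the amplitude is of exact order $t^{1/3}$. For almost every $\theta$ we may take any $\nu>1$, which gives $t^{1/3+o(1)}$.

### 4.3 Unequal self-couplings

Let now $w_{11}>w_{22}$, i.e., $\kappa>0$. This includes the oscillator (4), for which $\kappa=\tan(\pi\theta/2)$. Gains and losses now compete, and the losses almost always prevail.

**Theorem 3** *Assume that $w_{11}>w_{22}$ and that some trajectory is unbounded. Then $\theta$ is irrational, and there is a constant $C$ such that every continued fraction convergent $p/q>\theta$ satisfies*

$$\frac pq-\theta\le\frac{C}{q^4}.\tag{8}$$

The proof (Appendix D) shows that convergents violating (8) by a large factor create barriers which the amplitude cannot cross. In particular, all trajectories are bounded for almost every $\theta$, and for every algebraic $\theta$ by the theorem of Roth (1955).

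The exponent 4 cannot be increased, because sufficiently thin barriers can be jumped.

**Theorem 4** *Assume that $w_{11}>w_{22}$ and that $\theta=\lim P_k/Q_k$, where for all large $k$ the integers $P_k$ are odd, $Q_k\geq1$, and*

$$P_kQ_{k+1}-P_{k+1}Q_k=1,\qquad Q_{k+1}\ge k^kQ_k^3 .\tag{9}$$

*Then there is an initial state for which $\|x(t)\|\to\infty$.*

This is proved in Appendix E.

*Remark 2* The proofs use only the map (5), with $\theta$ any real number. The substitution $\zeta\to-\bar\zeta$ replaces $(\theta,\kappa)$ by $(-\theta,-\kappa)$. Hence for $w_{11}<w_{22}$ both theorems hold with $-\theta$ in place of $\theta$.

Neither condition involves the size of $\kappa$. Together they give the main result.

**Theorem 5** *Assume that $W(\theta)$, $0<\theta<1$, is a family of matrices satisfying (3) for which $w_{11}-w_{22}$ is nonzero and of fixed sign. Let $E$ be the set of $\theta$ for which the Mu network with stimulus $(e_1,0)^{\rm T}$, $e_1>0$, has an unbounded trajectory. Then the intersection of $E$ with every open subinterval of $(0,1)$ has Hausdorff dimension $1/4$.*

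Appendix F contains the proof.

### 4.4 Examples

For $\theta=(\sqrt5-1)/2$, the oscillator (4) has only bounded responses. The rotation by $\pi\theta$ is a similar matrix, and without a stimulus it generates the same oscillation in other coordinates. Yet all its responses grow as $t^{1/3}$.

To obtain a frequency at which (4) itself can run away, start from $(Q_0,P_0)=(1,1)$ and $(Q_1,P_1)=(2,1)$, and put

$$(Q_{k+1},P_{k+1})=2Q_k^3\,(Q_k,P_k)-(Q_{k-1},P_{k-1}).$$

The fractions $1,\ 1/2,\ 15/31,\ 893729/1847040,\dots$ satisfy the hypotheses of Theorem 4 and converge to $\theta=0.48387095\ldots$

## 5 Discussion

Static memories stored as projectors are safe in *Mu* networks under every constant stimulus. For a learnt oscillator with one stimulated unit, the two unit types behave very differently. An *Su* network obeys $x_2(t+1)=w_{21}e_1+w_{22}x_2(t)$, so its stability is governed by $|w_{22}|$. A *Mu* network is governed by the sign of $w_{11}-w_{22}$ and by the continued fraction of the frequency.

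The case that looks most benign, an orthogonal coupling matrix, is unstable at almost every frequency. Any imbalance of the self-couplings shrinks the dangerous set to dimension $1/4$. Rational frequencies, at which one might expect resonance, are always safe.

Some limits of these results should be stated. Conditions (8) and (9) determine the dimension of $E$ but do not characterize it, since (9) involves parities and the factor $k^k$. Theorem 4 provides an escaping trajectory and does not say how common such trajectories are. We have not treated oscillators with both units stimulated, or oscillators with more than two units.

## Appendix A: Proof of Theorem 1

We have $s(t)\in V$ and $\Delta(t):=s(t+1)-s(t)=W\varphi(t)$. Regard $\varphi_i$ in (2) as a function of $s_i$, and put

$$B(s)=\sum_i\int_0^{s_i}\varphi_i(r)\,dr .$$

Then $0\le B\le\|e\|^2/2$. Each function $r+\varphi_i(r)$ is nondecreasing, so $B(s)+\|s\|^2/2$ is convex with subgradient $s+\varphi$. Since $\langle\varphi,\Delta\rangle=\|\Delta\|^2$, we get

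$$B(s(t+1))-B(s(t))\ge\tfrac12\|\Delta(t)\|^2 .\tag{10}$$

Thus $B(s(t))$ increases to a limit $B_\infty$, and $\Delta(t)\to0$.

Let $I=I(t)$ be the set of kicked units, and let $N_I$ be the space of vectors supported on $I$ and orthogonal to $V$. Write $\varphi=\varphi^0+\varphi^1$, where $\varphi^0$ is the orthogonal projection of $\varphi$ onto $N_I$. As $\varphi=e-s$ on $I$ and $s\perp N_I$, the vector $\varphi^0$ is the projection of $e$ onto $N_I$ and depends only on $I$. The matrix $W$ is injective on the vectors supported on $I$ and orthogonal to $N_I$. There are finitely many $I$, so $\|\varphi^1\|\le C\|\Delta\|$.

The $i$th term of $B$ equals $(e_i^2-\varphi_i^2)/2$ for $i\in I$, and $0$ or $e_i^2/2$ otherwise. Therefore $B(s(t))=c(t)-\|\varphi^1(t)\|^2/2$, where $c(t)$ takes finitely many values. Since $\varphi^1\to0$, we have $c(t)=B_\infty$ for large $t$. By (10),

$$B_\infty-B(s(t))\le C^2\big[B(s(t+1))-B(s(t))\big].$$

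Hence $B_\infty-B$, $\Delta$ and $\varphi^1$ decay exponentially, and $s(t)$ converges exponentially to some $s^*\in V$.

It remains to show that $\varphi^0(t)$ is eventually constant. Let $Z=\{i:e_i\ne0,\ s_i^*=0\}$, and let $I$ occur infinitely often. Passing to the limit shows that the corresponding $\varphi^0$ equals $e-s^*$ on $I$. Thus $\sum_{i\in I}s_i^*(e_i-s_i^*)=0$. All terms are nonnegative, so $\varphi^0$ is the restriction of $e$ to $I\cap Z$. Since $\varphi^0\perp V$,

$$\sum_{i\in I\cap Z}e_is_i(t)=0\quad\text{for all }t.\tag{11}$$

For large $t$, a kicked unit of $Z$ has $s_i(t)=0$, by (11) applied to $I(t)$. An unkicked unit of $Z$ has $e_is_i(t)\le0$. So for large $t$ no term of (11) is positive, and all terms vanish. The units of $I\cap Z$ therefore have $s_i(t)=0$ and $e_i>0$, and are kicked at all large times.

Consequently $I\cap Z$ is the same for all $I$ that occur infinitely often, and $x(t+1)=s+\varphi^0+\varphi^1$ converges exponentially. The limit lies in $V$ if $I\cap Z$ is empty.

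## Appendix B: Proof of Lemma 1

After $q$ rotations without a kick the state is

$$(-1)^p{\rm e}^{-{\rm i}u}(\sigma Y+{\rm i})=(-1)^p\big[\sigma(Y\cos\delta+\sin\delta)+{\rm i}(\cos\delta-Y\sin\delta)\big].$$

Choose $p$ with $|\eta-\delta|\le\pi/2$. The imaginary part is $(-1)^p\sin(\eta-\delta)/\sin\eta$, which lies in $[0,1)$ exactly when (6) holds. Also

$$Y\cos\delta+\sin\delta=\sqrt{Y^2+\varphi(2-\varphi)}\ge Y>|\kappa| .$$

Adding $\kappa\varphi$ to the real part therefore preserves its sign, and (7) follows.

We record some consequences. For an admissible vector,

$$\varphi=1-\frac{\sin|\eta-\delta|}{\sin\eta}\ge Y\min(\delta,2\eta-\delta),\qquad 0\le Y'-Y-\sigma'\kappa\varphi\le\frac\varphi Y .\tag{12}$$

In particular, if $\kappa>0$ and $Y$ is large, then $\sigma'=-1$ implies $Y'\le Y$.

For fixed $z$ and $\sigma$, formula (7) defines an affine function $Y'=f_z(Y)$ with slope $\cos u+\kappa\sin u$. For large $Y$ and $0<\delta\le3\eta$, whether or not $z$ is admissible, it gives

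$$\varphi=\begin{cases}\delta/\eta+O(\eta^2),&z\text{ even},\\ 2-\delta/\eta+O(\eta^2),&z\text{ odd},\end{cases}\qquad f_z(Y)=Y+\sigma'\kappa\varphi+\frac{\varphi(2-\varphi)}{2Y}+O(\eta^3).\tag{13}$$

Finally, for any $Y\geq0$, the real part of $\zeta$ just before the next kick has modulus between $Y$ and $\sqrt{Y^2+1}$. Hence $|Y'-Y|\le|\kappa|+1$ always.

## Appendix C: Proof of Theorem 2

Let $R=|\zeta|$. A kick increases $R^2$ by $\varphi(2-\varphi)\in[\varphi,1]$. If $R$ were bounded, the kicks would be summable and ${\rm e}^{-{\rm i}\pi\theta t}\zeta(t)$ would converge. The limit would be nonzero, since $R$ is nondecreasing and $\zeta=0$ is kicked. By irrationality, $s_1(t)$ would then return infinitely often to a compact subinterval of $(0,1)$. This contradicts $\varphi\to0$, so $R\to\infty$.

Now assume the Diophantine condition and let $R$ be large. Below, $c$ and $C$ denote varying positive constants.

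The waiting time $q$ between kicks satisfies $cq^{-\nu}\le\delta<2\eta$, so $q\ge cR^{1/\nu}$. A kick raises $R^{2+1/\nu}$ by at most $CR^{1/\nu}\le Cq$. Summing over kicks gives the upper bound.

Let $N$ be the first convergent denominator of $\theta/2$ exceeding $8\pi/\eta$. The Diophantine condition, applied to the preceding denominator, gives $N\le CR^\nu$. The angles $\pi q\theta$, $1\le q\le N$, meet every arc of length $\eta$. Hence every waiting time is at most $CR^\nu$.

For an even kick, (12) now gives $\varphi\ge Y\delta\ge cR^{1-\nu^2}$. Two consecutive odd kicks $z,z'$ start from opposite sides, so

$$|\delta-\delta'|=|u(z+z')|\ge cR^{-\nu^2}.$$

On the other hand, $0\le\eta-\eta'\le\varphi/Y^3$, and (12) yields

$$|\delta-\delta'|\le(2\eta-\delta)+(2\eta'-\delta')+2(\eta-\eta')\le3(\varphi+\varphi')/Y .$$

Thus any two consecutive kicks raise $R^2$ by at least $cR^{1-\nu^2}$, and so raise $R^{1+\nu+\nu^2}$ by at least $cR^\nu$. They take time at most $CR^\nu$, and the lower bound follows.

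## Appendix D: Proof of Theorem 3

By Remark 1 we may assume that $\theta$ is irrational. Suppose that $q^4(p/q-\theta)\to\infty$ along a sequence of convergents. All limits below refer to this sequence. We shall find numbers $Y_+,Y_-\to\infty$ such that the set of states

$$\{(\sigma,Y):Y\le Y_\sigma\}\tag{14}$$

is invariant from one kick to the next. The state after the first kick of any trajectory lies in one of these sets, so every trajectory is bounded.

Let $w=(q,p)$ be a convergent in the sequence and let $b$ be the preceding convergent. Put $u(w)=D$ and $u(b)=-\gamma$. Then $(b,w)$ is a basis of $\mathbb Z^2$, $0<q(b)<q(w)$, and $0<D<\gamma<\pi/q$. Hence $D/\gamma^3\to\infty$. The vectors $b$ and $w$ are not both even, and we distinguish two cases.

- Case A: $b$ is even, or both vectors are odd. Put $J=(\gamma,\gamma+D/2)$.
- Case B: $b$ is odd and $w$ is even. Put $J=(\gamma+D/2,\gamma+D)$.

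**First admissible vectors.** Denote them by $z_+$ and $z_-$ on the two sides. Let $z=mb+nw$ have positive time. Then $u(z)<0$ implies $m\ge1$, and $u(z)>0$ implies $n\ge1$. If $n\le-1$, then $m\ge2$ and $u(z)\le-(2\gamma+D)$.

(i) *In Case A, $z_-$ is even for $\eta\in J$.* Admissible vectors have $|u|<2\gamma+D$. The only vectors with $-(2\gamma+D)<u<0$ that are earlier than $b+w$ are $b$ and $2b$. If $b$ is even, then $z_-=b$. If both vectors are odd, neither $b$ nor $2b$ is admissible, and $z_-=b+w$.

(ii) *In Case B, for $\eta\in J$, either $z_-$ is even or it has $\delta>\gamma+\eta$.* Let $z_-$ be odd. It differs from $b$, since $\delta\ge\eta>\gamma$. If it is earlier than $b$, then $n\le-1$ and $\delta\ge2\gamma+D>\gamma+\eta$. If it is later, then $z_--b$ is an earlier even vector with positive time. That vector is not admissible, so $\delta-\gamma>\eta$. By (13), an odd $z_-$ thus gives $\varphi\le1-\gamma/\eta+O(\gamma^2)$.

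(iii) *For $\gamma/2+D<\eta<\sup J$, the vector $z_+$ is odd. It equals $w-b$ if $b$ and $w$ have different parities, and $2w-b$ otherwise.* These vectors are admissible, so we need only exclude earlier ones.

A vector with $u>0$ that is earlier than $w-b$ has $m\le-2$, so $u\ge2\gamma+D$. It is not admissible in Case A. In Case B it would have to be odd, forcing $m\le-3$ and $u\ge3\gamma+D>2\eta$. If both $b$ and $w$ are odd, an admissible vector has $m\ge-1$. The only candidates earlier than $2w-b$ are then $w-b$ and $w$, and both fail (6).

The range in (iii) contains $J$. In the variable $Y$, the interval $J$ becomes $(Y_0,Y_0+h)$, where $Y_0\asymp1/\gamma$ and $h\asymp D/\gamma^2$. Thus $h/\gamma\to\infty$. Passing to a subsequence, either $h\to\infty$ or $h$ is bounded.

**Wide barrier ($h\to\infty$).** Put $Y_-=Y_0+h/2$. We shall choose $Y_+\in[Y_-,Y_-+\kappa]$. It suffices to check states in (14) with $Y\ge Y_--\kappa-1$, and these have $\eta\in J$.

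In Case A take $Y_+=Y_-$. By (i) and (iii) the next kick lands on side $-$, so $Y'\le Y$.

In Case B let $\eta_0=\operatorname{arccot}Y_-$ and $\varphi_0=2-(\gamma+D)/\eta_0$. Since $D/\eta_0<2/3$, we have $0<1-\gamma/\eta_0<\varphi_0-1/3$, and also $\varphi_0<1$. Take $Y_+=Y_-+\kappa(\varphi_0-1/6)$. By (iii), a state on side $+$ goes to side $-$ with

$$Y'\le Y_+-\kappa\varphi_0+o(1)<Y_- .$$

By (ii), a state on side $-$ either stays there with $Y'\le Y$, or changes side with

$$Y'\le Y_-+\kappa(\varphi_0-1/3)+o(1)<Y_+ .$$

**Narrow barrier ($h$ bounded).** Now $D=O(\gamma^2)$. Let $h'=\min(h,\kappa)$, so that $\gamma=o(h')$, and put

$$Y_-=Y_0+h'/2,\qquad Y_+=Y_0+\kappa+h'/4 .$$

A state with $Y\le Y_0$ lands either on side $-$ with $Y'\le Y_0+O(\gamma)$, or on side $+$ with $Y'\le Y_0+\kappa+O(\gamma)$. In both cases it remains in (14).

For $Y_0<Y\le Y_+$ we have $\eta=\gamma+O(\gamma^2)$. On side $+$, (iii) gives a change of side with $\varphi=1+O(\gamma)$. Hence $Y'\le Y_0+h'/4+O(\gamma)<Y_-$.

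On side $-$ with $Y_0<Y\le Y_-$, (i) and (ii) show that the state either stays there with $Y'\le Y$, or changes side with $\varphi=O(\gamma)$. In the latter case $Y'\le Y_-+O(\gamma)<Y_+$. This proves the invariance of (14).

## Appendix E: Proof of Theorem 4

Let $v_k=(Q_k,P_k)$. By (9), $u(v_k)=(\pi+o(1))/Q_{k+1}$. For large $k$ write

$$v=v_k,\qquad w=v_{k+1},\qquad d=u(v),\qquad D=u(w)=\varepsilon_kd^3 .$$

Then $\varepsilon_k\le k^{-k}$. Constants below may depend on $\kappa$ but not on $k$.

**First admissible vectors.** The vectors $v,w$ form a basis of $\mathbb Z^2$. The vector $jw+mv$ has $u=jD+md$ and the parity of $j+m$. For $\eta\le3d$, admissibility requires $|u|<6d$. Since $Q_{k+1}/Q_k\to\infty$, this excludes $j<0$. It also implies that the candidates with $j\le2$ have $|m|\le6$, are ordered in time lexicographically in $(j,m)$, and precede all the others. Testing (6) in this order gives the following table.

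| Side | Range of $\eta$ | First admissible vector |
|---|---|---|
| $+$ | $3d/2<\eta<2d$ | $3v$ |
| $+$ | $d+D\le\eta\le3d/2$ | $w+v$ |
| $+$ | $d/2<\eta\le d$ | $v$ |
| $+$ | $2D\le\eta\le d/2$ | $2w$ |
| $-$ | $2d\le\eta\le5d/2$ | $w-4v$ |
| $-$ | $d\le\eta\le2d-D$ | $w-2v$ |
| $-$ | $d/2\le\eta\le d-2D$ | $2w-v$ |

For $2d\le\eta\le3d$ on side $+$, the fourth row of stage $k-1$ gives $2v$.

**An increasing itinerary.** With the affine maps $f_z$ of Appendix B, define

$$c_1=\cot2d,\qquad c_2=f_{3v}^{-1}(c_1),\qquad c_3=\cot\tfrac{3d}2,\qquad c_4=\cot d,$$

$$c_5=f_v^{-1}(c_4),\qquad c_6=\cot\tfrac d2,\qquad c_7=\cot2D .$$

By (13), $c_2=c_1+\kappa/2+O(d)$ and $c_5=c_4+\kappa+O(d)$. The point $c_7$ is the point $c_1$ of stage $k+1$.

On each segment $S_i=(c_i,c_{i+1})$, let $T(Y)=Y+H(Y)$ be the composition of the maps $f_z$ listed below, applied from left to right. Each list starts and ends on side $+$.

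| Segment | Kicks | $H$ |
|---|---|---|
| $S_1$ | $3v,\ w-4v,\ 2v$ | $\kappa/2+O(d)$ |
| $S_2$ | $3v,\ w-2v$ | $\kappa d/\eta+O(d)$ |
| $S_3$ | $w+v$ | $\kappa d/\eta+O(d)$ |
| $S_4$ | $v,\ w-2v,\ w+v$ | $(1+\kappa^2)d+O(d^2)$ |
| $S_5$ | $v,\ 2w-v$ | $(1+\kappa^2)d+O(d^2)$ at $c_5$; $(4\kappa+o(1))D/d$ at $c_6$ |
| $S_6$ | $2w$ | $(4\kappa+o(1))D/d$ at $c_6$; $\kappa+o(1)$ at $c_7$ |

The last column follows from (13), except at $c_6$. There we use (12): the vector $v$ has $\varphi=0$, while $2w-v$ and $2w$ both have

$$\varphi=1-\frac{\sin(d/2-2D)}{\sin(d/2)}=(4+o(1))\frac Dd .$$

In $S_4$ the leading terms cancel, so we give the details. For $Y=c_4+y$, the three kicks have sizes

$$1-yd,\qquad 2(\kappa-y)d,\qquad 1+(y-\kappa)d,$$

each up to $O(d^2)$, and land on sides $-,+,+$. The terms $\sigma'\kappa\varphi$ in (13) sum to $\kappa^2d+O(d^2)$. The terms $\varphi(2-\varphi)/(2Y)$ sum to $d+O(d^2)$. At $c_5$, the two kicks of $S_5$ have sizes $1-\kappa d$ and $1$, up to $O(d^2)$, and give the same total.

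We define *zones* to be the points $c_3,c_6$ and the closed intervals of radius $C_1\varepsilon_kd$ about $c_1,c_2,c_4,c_5$. For a sufficiently large constant $C_1$, the listed kicks are the true ones outside the zones. To see this from the first table, note the following.

- Shifting a threshold in $\eta$ by $O(D)$ shifts it in $Y$ by $O(\varepsilon_kd)$.
- All the maps $f_z$ have slope $1+O(d)$, and kicks landing on side $-$ do not increase $Y$.
- By (12), $f_{w-4v}(c_1)=c_1+O(D/d)$ and $f_{w-2v}(c_4)=c_4+O(D/d)$. These estimates justify the third kicks in $S_1$ and $S_4$.

The segments of all stages $k\ge k_0$ fill a half-line, apart from their endpoints. For large $k_0$ the second table gives three properties.

(a) On each segment $T$ is affine with slope in $[1/2,2]$, and $H$ is positive up to the endpoints.

(b) A point leaving a segment lands in one of the next two segments or at their common endpoint, and $H(T(Y))\le C_2H(Y)$. Indeed, $H\le2\kappa$ everywhere, and $H\ge\kappa/3$ at exits from $S_1,S_2,S_3,S_6$. Exits from $S_4$ land in $S_5$, where $H=O(d)$. On $S_5$ we have $H\ge\kappa D/d$, and exits land within $O(D/d)$ of $c_6$, where $H=O(D/d)$.

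(c) For the measure $\mu(dY)=dY/H(Y)$, each zone of stage $k$ has measure $O(\varepsilon_k)$. This holds because $H$ is at least a constant multiple of $d$ on the zones that are intervals.

**An orbit avoiding all zones.** On a segment with slope $\lambda$, the affine extension of $H$ satisfies $H(T(Y))=\lambda H(Y)$. In the coordinate $\int dY/H$, the map $T$ is therefore a translation by $\ln\lambda/(\lambda-1)>1/2$ (by 1 if $\lambda=1$).

Let $U$ be a compact interval in a segment of stage $k$, disjoint from the zones, with $\mu(U)=m\le1/4$. Suppose that $k^{-k}/m$ is smaller than a suitable constant. The successive translates of $U$ are separated by gaps longer than $1/4$. So at most one of them meets the part of the right-hand zone that lies in the closed segment. Removing the preimage of that part leaves a compact subinterval $U'$ with $\mu(U')\ge m/3$.

The iterates of $U'$ avoid the zones while they stay in the segment, and all points of $U'$ leave it at the same step. By (a) and (b), the first image outside has measure at least $m/(6C_2)$. This image meets at most three zones. By (c), it contains a compact interval that lies in a later segment, avoids the zones, and has measure $c_*m$, where $c_*\in(0,1)$ is a constant.

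Start with $m=1/4$ in the segment $S_2$ of stage $k_0$, and repeat this construction. During stage $k$ we have $m\ge c_*^{6k}/4$. The smallness condition on $k^{-k}/m$ therefore holds at every step if $k_0$ is large.

We obtain nested compact intervals of initial values. A common point $Y$ has a $T$-orbit that avoids all zones and tends to infinity. The trajectory of (5) starting from $\zeta=Y+{\rm i}$ follows this orbit, so $\|x(t)\|\to\infty$.

## Appendix F: Proof of Theorem 5

By Remark 2 we may assume that $\kappa>0$, provided we work with arbitrary real $\theta$. The calculation is of a standard type for numbers with rapidly growing partial quotients; compare Łuczak (1997).

**Upper bound.** Let $a_j$ and $p_j/q_j$ be the partial quotients and convergents of $\theta\in E$. For odd $j$, (8) and the inequality $|\theta-p_j/q_j|>1/(2q_jq_{j+1})$ give $a_{j+1}\ge q_j^2/(4C)$ once $j$ is large. It suffices to bound the dimension for a fixed integer $C$ and a fixed long initial block of partial quotients, since there are countably many such choices.

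At each odd level $j$, the set is covered by intervals of length $Cq_j^{-4}$, one for each allowed block. We have $q_{j+2}\ge a_{j+2}a_{j+1}q_j$. For $s>1/4$ and large $q_j$,

$$\sum_{a\ge q_j^2/(4C)}\ \sum_{a'\ge1}(aa')^{-4s}\le\frac12 .$$

Hence the sum of the $s$th powers of the lengths tends to zero as $j\to\infty$, and $\dim_{\rm H}E\le1/4$.

**Lower bound.** In the given interval choose a reduced fraction $P_0/Q_0$ with $P_0$ odd. Solve $P_0Q_1-P_1Q_0=1$. By adding a multiple of $(Q_0,P_0)$ to the solution, make $P_1$ odd and $Q_1/Q_0$ large. For $k\ge1$ put

$$v_{k+1}=b_kv_k-v_{k-1},\qquad b_k\text{ even},\quad B_k\le b_k\le2B_k,\qquad B_k=2k^kQ_k^2 .$$

Every such sequence satisfies (9) and has odd numerators. Its limit lies in the given interval, and belongs to $E$ by Theorem 4.

Choose each $b_k$ uniformly among its allowed values, and let $\mathbb P$ be the law of the limit. There are at least $B_k/2\ge Q_{k+1}/(4Q_k)$ allowed values. So the cylinder determined by $v_0,\dots,v_k$ has mass at most $4^kQ_1/Q_k$.

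The recurrence and the identity $Q_ku(v_{k-1})-Q_{k-1}u(v_k)=\pi$ give

$$\frac{P_k}{Q_k}-\theta=\frac1{Q_k^2(b_k-\rho_k)},\qquad \rho_k=\frac{Q_{k-1}}{Q_k}+\frac{u(v_{k+1})}{u(v_k)}\in(0,1).$$

Within one cylinder, the subcylinders with $b_k=b$ and $b_k=b'$ are therefore at distance at least $|b-b'|/(8Q_k^2B_k^2)$.

Let $U$ be an interval of length $r$ with $\mathbb P(U)>0$. Take the deepest cylinder, of level $k$ say, that contains all the constructed points in $U$. Then $U$ meets $N\ge2$ of its subcylinders, so $N\le8rQ_k^2B_k^2$. For $0<s<1/4$,

$$\mathbb P(U)\le\min\big(1,16rQ_k^2B_k\big)\,\frac{4^kQ_1}{Q_k}\le r^s\big(32k^kQ_k^4\big)^s\,\frac{4^kQ_1}{Q_k}\le C_s\,r^s ,$$

because $Q_k\ge2^{3^{k-1}}$. By the mass distribution principle (Falconer 2003, Sect. 4.1), a set carrying a probability measure with this property has dimension at least $s$. Letting $s\to1/4$ completes the proof.
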